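# Counterfactual Recovery by Multi-Output Autoencoders: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for CoDEAL, the covariate-adjusted autoencoder proposed by Zhou, Han and Yu for imputing counterfactuals in panel data. The theorem is false as stated: under its hypotheses, no estimator is consistent. We correct the hypotheses, make three small changes to the estimator, and give a short proof of a bound for the worst treated unit. The rate is the claimed one, with smaller logarithmic factors, except for an extra factor $N/n$ in the covariate term. Refitting the networks for each unit removes this factor. The proof rests on one least-squares inequality and on the observation that a bounded number of well-fitted control units determine the latent factors.

## 1 Introduction

Treatment effects in a panel are often estimated by imputing the untreated outcomes of treated units, which are missing in a block rather than at random [1]. Zhou, Han and Yu [14] proposed CoDEAL for this task. It removes covariate effects by a neural regression in each period. It then fits the residuals by an autoencoder with a shared encoder and one decoder per unit. Their Theorem 1 bounds the imputation error of the worst treated unit.

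Two difficulties arise in proving such a bound. First, a cross-sectional regression estimates the covariate effect plus the average factor effect, so it can remove the signal that the autoencoder needs. Lemma 1 of [14] omits this average. Second, a small summed loss controls only the average unit. Step 5 of the proof of their Proposition 2 passes to individual units through a bound on the fitted decoders that their assumptions, which concern the true loadings, do not supply.

In this paper we address both difficulties, with the following results.

- **The stated theorem cannot be proved.** A linear one-factor model satisfies all its hypotheses and defeats every estimator (Theorem 1).
- **A corrected theorem holds for the joint autoencoder** (Theorem 2). It keeps the summed loss, the orders of the network sizes, and the maximum over units. A unit-wise refit attains the claimed rate in every regime (Proposition 1).
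- **The proof is short.** One exponential inequality replaces the separate union bounds, the ghost-sample argument, the Hanson–Wright estimates, and the imported regression theorem of [14]. A selection lemma supplies the passage to individual units.

**Related Work. (a) Nonlinear factor models.** The closest work is [14], whose analysis builds on Shen and Xiu [12]. We know of no other proof or correction of its theorem. We take two ideas from it: treating the codes as free parameters when bounding the training error, and recovering the factors from the fitted decoders. Our linear comparison encoder is a diversified projection, as in Fan and Gu [6]. Feng [7] studies nonlinear factor models by local principal components, and Bo et al. [2] work under a high-level condition on learned codes.

**(b) Statistical tools.** Our least-squares inequality is a standard offset argument; compare [9, 11]. Leaving out the unit being adjusted is cross-fitting [4]. The selection lemma plays the role of task diversity in transfer learning [13], and its grouping of similar units is in the spirit of [3].

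## 2 Methodology

### 2.1 Problem Setup

There are $N$ units and $T=T_1+T_2$ periods. Units $i\le N_1$ are controls. The others are treated after period $T_1$, and $W_{it}$ indicates treatment. Throughout, $N_1\asymp N$ and $T_1\asymp T_2$. The outcomes follow
$$
Y_{it}=\phi_i^\star(F_t)+g_t^\star(X_i)+\tau_i^\star W_{it}+\varepsilon_{it},
$$
with latent factors $F_t\in\mathbb R^K$ and covariates $X_i\in\mathbb R^P$, where $K$ and $P$ are fixed. The risk is
$$
\mathcal R=\max_{i>N_1}\frac1{T_2}\sum_{t>T_1}\mathbb E\big(\widehat Y_{it}(0)-\phi_i^\star(F_t)-g_t^\star(X_i)\big)^2 .
$$
Let $\beta$ be the smoothness and $k\le P$ the interaction order of $g_t^\star$. Put
$$
r=\frac{2\beta}{2\beta+K},\qquad s=\frac{2\beta}{2\beta+k}.
$$

### 2.2 CoDEAL in the Four-Block Design

All networks use the ReLU activation. Clipping is coordinatewise, to $[-\bar B,\bar B]$ for a large constant $\bar B$. Constants in the network sizes are taken sufficiently large. Minimizers are chosen by measurable rules that do not depend on $t$.

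**Modeling covariate effects.** Let $\mathcal G$ consist of clipped sums of $\binom Pk$ networks, one for each set of $k$ coordinates. Each has depth $\asymp\log N$, width $\asymp N^{(1-s)/2}$, and weights bounded by $N^{5\beta+5}$. Define
$$
\widehat g_{it}\in\arg\min_{g\in\mathcal G}\sum_{j\le N_1,\ j\ne i}\big(Y_{jt}-g(X_j)\big)^2,
\qquad \widetilde Y_{it}=Y_{it}-\widehat g_{it}(X_i).
$$

**Estimating counterfactuals.** Let $V_t=(\widetilde Y_{jt})_{j\le N_1}$. Choose an encoder $\widehat\rho:\mathbb R^{N_1}\to\mathbb R^{K_1}$ and decoders $\widehat\phi_i:\mathbb R^{K_1}\to\mathbb R$ to minimize
$$
\sum_{(i,t):\,W_{it}=0}\big(\phi_i(\rho(V_t))-\widetilde Y_{it}\big)^2. \tag{1}
$$
The imputation is $\widehat Y_{it}(0)=\widehat\phi_i(\widehat\rho(V_t))+\widehat g_{it}(X_i)$.

As in [14], these networks have clipped outputs, depth $\asymp\log T$, width $\asymp T^{(1-r)/2}$, and weights bounded by $T^{5\beta+5}$. The bottleneck size $K_1$ lies between $K$ and the width. The encoder has $O(n+T^{1-r}\log T)$ nonzero weights, with $n$ as in Assumption 3 below.

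This estimator differs from that of [14] in three ways:

1. The covariate regression uses only controls other than the unit being adjusted.
2. The encoder reads only control rows.
3. Treated decoders are deeper and wider than control decoders by a constant factor.

### 2.3 Theoretical Properties

Call a function *smooth* if its $\beta$-Hölder norm, including the lower-order derivatives, is bounded by a constant. Smooth functions are extended to the whole space. The hypotheses of [14] are as follows.

**Assumption 1.** The $X_i$ are i.i.d. in $[0,1]^P$ with a bounded density. The $F_t$ have mean zero and lie in $Q=[-B,B]^K$. The $\varepsilon_{it}$ are centered with bounded sub-Gaussian norm. All these variables are mutually independent.

**Assumption 2.** Each $\phi_i^\star$ is smooth. Each $g_t^\star$ is a sum of $\binom Pk$ smooth functions of $k$ coordinates.

**Assumption 3 (Pervasiveness).** For some $n\to\infty$, there are a smooth map $\rho^\star$ and a matrix $M^\star$ with $\asymp n$ nonzero entries, each $O(1/n)$, such that
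$$
\sup_{x\in Q}\|\rho^\star(M^\star\phi^\star(x))-x\|^2\lesssim 1/n .
$$

Theorem 1 of [14] asserts that $\mathcal R=O_{\mathbb P}(\gamma)$, where
$$
\gamma=\gamma_0\log^4(NT)+N^{-s}\log^5N,\qquad
\gamma_0=\frac{N+n}{n}T^{-r}+\frac nT+\frac{nK_1+N}{n^2}.
$$

**Theorem 1.** *Let $K=K_1=P=k=1$, $n=N_1=N/2$ and $T_1=T_2=N^2$, so that $\gamma\to0$. For every estimator and every even $N$, some model satisfying Assumptions 1–3, with constants independent of $N$, has $\mathcal R>1/13$. This holds even if the estimator is given all untreated potential outcomes.*

The example also satisfies the exogeneity and zero-marginal conditions (Assumptions 4 and 5) of [14]. In it, the controls reveal only the sum of the factor and a covariate effect. To exclude this, put
$$
\bar\phi=\frac1{N_1}\sum_{j\le N_1}\phi_j^\star,\qquad
\psi_i=\phi_i^\star-\bar\phi,\qquad \psi=(\psi_j)_{j\le N_1}.
$$

**Assumption 4 (Corrections).**

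(i) Assumption 3 holds with $\psi$ in place of $\phi^\star$.

(ii) The triples $(F_t,g_t^\star,\varepsilon_{\cdot t})$ are i.i.d. over $t$. The function $g_t^\star$ may be random, independently of the covariates and the noise.

(iii) $\beta>1$.

Condition (i) holds, for example, if the matrix in Assumption 3 is supported on the controls and has zero row sums. Condition (ii) includes time-invariant covariate effects. The proof in [14] also treats the adjusted columns as i.i.d. and the loadings as Lipschitz.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the estimator of Section 2.2 satisfies*
$$
\mathcal R\lesssim\gamma_0\log^3(NT)+\frac Nn\,N^{-s}\log^3N .
$$

This bound is $O(\gamma)$ whenever $n\asymp N$ or $\min(n,T^r)\lesssim N^s$. The next result attains $\gamma$ in all regimes, and separately allows arbitrary time variation in $g_t^\star$.

**Proposition 1.** *Under the same assumptions, refit both the encoder and the decoder for each treated unit $i$, minimizing only row $i$ of (1).*

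*(a) Then*
$$
\mathcal R\lesssim\Big(T^{-r}+\frac nT+\frac1n\Big)\log^3(NT)+N^{-s}\log^3N\lesssim\gamma .
$$

*(b) Suppose instead that the $g_t^\star$ are arbitrary deterministic functions satisfying Assumption 2, with $(F_t,\varepsilon_{\cdot t})$ still i.i.d. For a large constant $c$, restrict the refit to*

- *encoders $v\mapsto(\operatorname{clip}(Mv),0)$, where $M\in\mathbb R^{K\times N_1}$ has at most $cn$ nonzero entries, each bounded by $c/n$;*
- *decoders with $|\phi(z)-\phi(z')|\le c(\|z-z'\|+T^{-r/2})$ on $[-\bar B,\bar B]^{K_1}$.*

*Then the first bound in (a) holds with its last term multiplied by $N/n$.*

**Remark 1 (Uncentered loadings).** Without covariates, omit the first regression and take $\psi_i=\phi_i^\star$. The same proof gives $\mathcal R\lesssim\gamma_0\log^3(NT)$ under Assumption 3 for the control loadings.

One may also take $\psi_i=\phi_i^\star$ if $g_t^\star$ has mean zero under the law of $X_i$. In that case subtract $N_1^{-1}\sum_{j\le N_1}Y_{jt}$ from $\widehat g_{it}$. This mean estimates $\bar\phi(F_t)$ with mean squared error $O(1/N)$, so the proof is unchanged.

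**Remark 2 (The role of the controls).** Take no covariates, no noise, uniform signs $F_t$, and $\tau_i^\star=2$. Let $\phi_j^\star=0$ for controls and $\phi_i^\star(x)=x$ for the $N/2$ treated units. Assumption 3 holds by averaging the treated rows.

Suppose the encoder reads the observed columns. A post-treatment column with $F_t=-1$ equals a pre-treatment column with $F_t=1$. Zero training loss is attainable, so once the latter column has occurred, every minimizer imputes $1$ in place of $-1$. If the treated entries are masked instead, the imputation is independent of $F_t$ and $\mathcal R\ge1$. The proof in [14] feeds the encoder unobserved untreated outcomes, and so does not meet this case.

## 3 Discussion of Limitations and Extensions

We have not proved the printed theorem, and Theorem 1 shows that its hypotheses must be strengthened. We do not claim that each of our corrections is necessary. In particular, we have not determined:

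- whether (1) gives a unit-level bound when all decoders have exactly the same size;
- whether the factor $N/n$ can be removed from the covariate term in Theorem 2 or Proposition 1(b).

Our upper bounds use the unconditional expectation displayed in [14] and concern exact minimizers. They imply $\max_i\mathbb E(\widehat\tau_i-\tau_i^\star)^2\lesssim\mathcal R+1/T$ for $\widehat\tau_i=T_2^{-1}\sum_{t>T_1}(Y_{it}-\widehat Y_{it}(0))$.

## Appendix A: Proofs

### A.1 Preliminary

Write $\ell=\log(NT)$ and $\delta=N^{-s}\log^3N$. The columns $M_j$ of $M^\star$ satisfy $\max_j\|M_j\|\lesssim1/n$ and $\sum_j\|M_j\|\lesssim1$. Also $n\lesssim N$. We cite two analytic facts.

**(F1) Approximation** ([8], with the weight bound in [12, Proposition A1]; see also [10]). For large $w$, a smooth function on a fixed cube in $\mathbb R^d$ has a network approximation with uniform error $O(w^{-2\beta/d})$, depth $O(\log w)$, width $O(w)$, and weights bounded by $w^{(5\beta+5)/d}$.

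**(F2) Hölder calculus** ([5, Chapter 16]). Let $\beta>1$. All bounds below are uniform.

- Compositions of smooth maps are smooth.
- There is a linear extension operator from $Q$ to $\mathbb R^K$ that is bounded in both the supremum norm and the Hölder norm.
- A smooth $R:\mathbb R^K\to\mathbb R^K$ satisfies $\|DR\|_\infty\lesssim\|R\|_\infty^{1-1/\beta}$.
- If also $\|DR\|_\infty\le1/2$, then $\mathrm{id}+R$ is invertible, and its inverse is $\mathrm{id}$ plus a smooth map.

For the ReLU $\sigma$, we have $u=\sigma(u)-\sigma(-u)$ and $\operatorname{clip}(u)=\sigma(u+\bar B)-\sigma(u-\bar B)-\bar B$. These identities let us pad and compose networks within our weight bounds.

**Complexity.** Given random inputs $U_\nu$, a class $\mathcal D$ has *complexity* $H\ge1$ if every member lies pointwise within $\omega$ of a fixed subset of size at most $e^H$, for some function $\omega$ with $\sum_\nu\mathbb E\,\omega(U_\nu)\le1$.

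Consider a network of depth $L$, width $w$, input dimension $d_0$, and weight bound $A\ge1$. Telescoping over layers shows that moving each weight by at most $\eta$ moves the output at $v$ by at most $\Lambda\eta(1+\|v\|_\infty)$, where
$$
\log\Lambda\lesssim\log d_0+L\log(2wA).
$$
The same $\Lambda$ bounds the Lipschitz constant in $v$. For our encoders and decoders, $\log\Lambda\lesssim\ell^2$, and their inputs have expected norm $O(N)$.

Rounding to a grid of mesh $e^{-c\ell^2}$ therefore costs $O(\ell^2)$ in complexity per nonzero weight, including its position. The same cost applies per coordinate of a free code. A decoder has $O(T^{1-r}\log T)$ weights. The same count, with $\log N$ for $\ell$, gives $\mathcal G$ complexity $O(N\delta)$.

### A.2 Proof of Theorem 1

Let $X_i$ be uniform on $[0,1/2]$, let the $F_t$ be independent uniform signs, let $\varepsilon_{it}\sim N(0,1)$, and set $\tau_i^\star=0$. Fix an infinitely differentiable $h$ with $h=1$ on $[0,1/2]$ and $\int_0^1h=0$. For signs $c_t$, take
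$$
g_t^\star=c_th,\qquad \phi_i^\star(x)=x\quad(i<N),\qquad \phi_N^\star=0 .
$$
Assumption 3 holds with $M^\star$ averaging the controls and $\rho^\star$ the identity on $Q$. The data are
$$
Y_{it}=F_t+c_t+\varepsilon_{it}\quad(i<N),\qquad Y_{Nt}=c_t+\varepsilon_{Nt},
$$
and the target for unit $N$ is $c_t$.

Draw the $c_t$ independently and uniformly. The event $F_t=-c_t$ has probability $1/2$. Given this event, $c_t$ is still uniform, and all data other than $Y_{Nt}$ are independent of $(c_t,\varepsilon_{Nt})$. Any guess of $c_t$ is then wrong with probability at least $\mathbb P(\varepsilon_{Nt}>1)>0.158$. Consequently
$$
\pi(c)=\frac1{T_2}\sum_{t>T_1}\mathbb P\big(|\widehat Y_{Nt}(0)-c_t|\ge1\mid c\big)
$$
has average greater than $0.079>1/13$. Since $\mathcal R\ge\pi(c)$, some deterministic $c$ gives $\mathcal R>1/13$. ∎

The example survives other readings of the claim. Since $0\le\pi\le1$, Fatou's lemma gives one infinite sign sequence that works for infinitely many $N$. If the expectation in $\mathcal R$ is conditional, then $\mathcal R\ge1/26$ with probability at least $1/26$. If $X_i$ must have full support, put mass $N^{-2}$ on $(1/2,1]$, which changes probabilities by at most $1/N$.

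### A.3 Covariate Adjustment

Put $e_{it}=g_t^\star(X_i)+\bar\phi(F_t)-\widehat g_{it}(X_i)$. On untreated cells,
$$
\widetilde Y_{it}=\psi_i(F_t)+\varepsilon_{it}+e_{it}.
$$

**Lemma 1.** *For all $i$ and $t$, $\mathbb E e_{it}^2\lesssim\delta$.*

*Proof.* Condition on $(F_t,g_t^\star)$. Let $J$ be the set of controls other than $i$, and let $\mu$ be the average of $\phi_j^\star(F_t)$ over $J$. Then
$$
Y_{jt}=g_t^\star(X_j)+\mu+\xi_j,\qquad \xi_j=\phi_j^\star(F_t)-\mu+\varepsilon_{jt}.
$$
The means of the $\xi_j$ sum to zero and the $X_j$ are identically distributed. Hence $\sum_{j\in J}\mathbb E\,\xi_jd(X_j)=0$ for every bounded $d$.

Apply Lemma 2 of Section A.6 to $\mathcal D=\{g-g_t^\star-\mu:g\in\mathcal G\}$. By (F1), this class contains a function of supremum norm $O(N^{-s/2})$. Parts (ii) and (i) of that lemma give $\mathbb E\bar S(\widehat d)\lesssim N\delta$ for the fitted member $\widehat d$. Since $X_i$ is independent of $\widehat d$,
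$$
\mathbb E\,\widehat d(X_i)^2=\mathbb E\bar S(\widehat d)/|J|\lesssim\delta.
$$
Finally, $|\mu-\bar\phi(F_t)|\lesssim1/N$. ∎

### A.4 Proof of Theorem 2

Write $\widehat d_{it}=\widehat\phi_i(\widehat\rho(V_t))-\psi_i(F_t)$. The imputation error is $\widehat d_{it}-e_{it}$, so by Lemma 1 it suffices to bound $\widehat d_{it}$.

**Step 1: A comparison autoencoder.** Take $\bar B\ge\sup_Q\|M^\star\psi\|_\infty$ and $\rho^\dagger(v)=(\operatorname{clip}(M^\star v),0)$. This encoder needs $O(n+\log T)$ nonzero weights. By (F1), choose a decoder $\phi_i^\dagger$ that approximates $\psi_i\circ\rho^\star$ in its first $K$ inputs to accuracy $O(T^{-r/2})$.

The error $d_{it}^\dagger=\phi_i^\dagger(\rho^\dagger(V_t))-\psi_i(F_t)$ satisfies, by Lipschitz continuity and Assumption 4(i),
$$
|d_{it}^\dagger|\lesssim T^{-r/2}+n^{-1/2}
+\Big\|\sum_jM_j\varepsilon_{jt}\Big\|+\sum_j\|M_j\|\,|e_{jt}| .
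$$
The third term has mean square $O(1/n)$ by independence. The fourth has mean square $O(\delta)$ by Minkowski's inequality and Lemma 1. Thus
$$
\mathbb E(d_{it}^\dagger)^2\lesssim T^{-r}+1/n+\delta. \tag{2}
$$

**Step 2: Total training error.** Condition on the factors. Consider all arrays $(\phi_i(z_t)-\psi_i(F_t))_{W_{it}=0}$, where the decoders are admissible and the codes $z_t\in[-\bar B,\bar B]^{K_1}$ are arbitrary. This class does not depend on the noise, and it contains both $\widehat d$ and $d^\dagger$. Its complexity is $O(NT^{1-r}\ell^3+TK_1\ell^2)$.

Apply Lemma 2(ii), with the cell index as a deterministic input and $\xi=\varepsilon$. Together with (2) and Lemma 1, it gives
$$
\frac1{nT}\,\mathbb E\sum_{W_{it}=0}\widehat d_{it}^{\,2}\lesssim
\Gamma:=\frac Nn\Big(T^{-r}\ell^3+\frac1n+\delta\Big)+\frac{K_1\ell^2}{n}. \tag{3}
$$

**Step 3: A good decoder for the fitted encoder.** Fix a treated unit $i$. Apply Lemma 3 of Section A.6 with $a_j=\sum_{t\le T_1}\widehat d_{jt}^{\,2}$, obtaining $j_p$, $A_p$ and $\Psi$. By (F1), choose a network $h$ that approximates $\psi_i\circ\Psi$ to accuracy $O(T^{-r/2})$ on a fixed cube containing all $\sum_pA_py_p$ with $|y_p|\le\bar B$. Set
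$$
\phi^\ddagger(z)=\operatorname{clip}\,h\Big(\sum_{p\le q}A_p\widehat\phi_{j_p}(z)\Big).
$$
Because $q$ is constant, $\phi^\ddagger$ is an admissible treated decoder.

Since $\Psi(\sum_pA_p\psi_{j_p}(F_t))=F_t$, the error $d_t^\ddagger=\phi^\ddagger(\widehat\rho(V_t))-\psi_i(F_t)$ obeys
$$
|d_t^\ddagger|\lesssim T^{-r/2}+\sum_p\|A_p\|\,|\widehat d_{j_pt}| .
$$
Cauchy–Schwarz, Lemma 3 and (3) now yield
$$
\frac1T\,\mathbb E\sum_{t\le T_1}(d_t^\ddagger)^2
\lesssim T^{-r}+\frac1{nT}\,\mathbb E\sum_ja_j\lesssim\Gamma. \tag{4}
$$

**Step 4: Post-treatment error.** Condition on the covariates. The inputs $U_t=(F_t,V_t)$ are then i.i.d. Each is independent of $\varepsilon_{it}$, because $V_t$ uses only controls. The class
$$
\mathcal D_i=\{(x,v)\mapsto\phi(\rho(v))-\psi_i(x)\},
$$
over all encoders and treated decoders, has complexity $H\lesssim(n+T^{1-r})\ell^3$.

The decoder $\widehat\phi_i$ appears only in row $i$ of (1). Given $\widehat\rho$, its loss on that row is therefore at most that of $\phi^\ddagger$. Lemma 2(ii) gives
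$$
\sum_{t\le T_1}\widehat d_{it}^{\,2}\le3\sum_{t\le T_1}(d_t^\ddagger)^2+16\sum_{t\le T_1}e_{it}^2+2\zeta. \tag{5}
$$
Apply Lemma 2(i) to the pre-treatment and post-treatment samples separately. Simultaneously for all $d\in\mathcal D_i$,
$$
\frac1{T_2}\sum_{t>T_1}d(U_t)^2\le\frac4{T_1}\sum_{t\le T_1}d(U_t)^2+\frac{4\zeta}{T_1}+\frac{\zeta'}{T_2}, \tag{6}
$$
where $\mathbb E\zeta+\mathbb E\zeta'\lesssim H$. Being uniform, (6) applies to the fitted function even though it depends on post-treatment data. Combining (4)–(6) with Lemma 1 gives
$$
\mathcal R\lesssim\Gamma+\delta+H/T\lesssim\gamma_0\ell^3+(N/n)\delta . \qquad ∎
$$

### A.5 Proof of Proposition 1

(a) The refit can be compared directly with $(\rho^\dagger,\phi_i^\dagger)$, so (5) holds with $d_{it}^\dagger$ in place of $d_t^\ddagger$. Combine this with (2) and (6).

(b) The restricted class contains $(\rho^\dagger,\phi_i^\dagger)$. Lemma 1, (2) and the modified (5) need only independence over time, so they remain valid.

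The columns $V_t^0=(\psi_j(F_t)+\varepsilon_{jt})_{j\le N_1}$ are i.i.d., so (6) holds with $V_t^0$ in place of $V_t$. Since $\|M\|^2\lesssim1/n$, every restricted fit $f=\phi\circ\rho$ satisfies
$$
|f(V_t)-f(V_t^0)|^2\lesssim T^{-r}+\frac1n\sum_{j\le N_1}e_{jt}^2 .
$$
The right side has expectation $O(T^{-r}+N\delta/n)$. Use this bound to replace $V_t^0$ by $V_t$ on both sides of (6), and conclude as in (a). ∎

### A.6 Technical Lemmas

**Lemma 2 (Least squares).** *Let $(U_\nu,\xi_\nu)$, $\nu\le m$, be independent pairs, with $\xi_\nu$ independent of $U_\nu$ and of bounded sub-Gaussian norm. Let $\mathcal D$ be a uniformly bounded class of complexity $H$, with $\sum_\nu\mathbb E\,\xi_\nu d(U_\nu)=0$ for each $d\in\mathcal D$. Write $S(d)=\sum_\nu d(U_\nu)^2$, and $\bar S(d)=\mathbb ES(d)$ with $d$ held fixed.*

*There is a random $\zeta\ge0$ with $\mathbb E\zeta\lesssim H$ such that, simultaneously for all $d,d'\in\mathcal D$ and all real $e_\nu$:*

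*(i) $\bar S(d)\le2S(d)+2\zeta$ and $S(d)\le2\bar S(d)+\zeta$;*

*(ii) if $\sum_\nu(d(U_\nu)-\xi_\nu-e_\nu)^2\le\sum_\nu(d'(U_\nu)-\xi_\nu-e_\nu)^2$, then*
$$
S(d)\le3S(d')+16\sum_\nu e_\nu^2+2\zeta .
$$

*Proof.* Let $b$ bound the class, and define
$$
Z(d)=|S(d)-\bar S(d)|+8\Big|\sum_\nu\xi_\nu d(U_\nu)\Big|-\tfrac12\bar S(d).
$$
For any choice of the two signs, $u_\nu=\pm d(U_\nu)^2\pm8\xi_\nu d(U_\nu)$ satisfies $|u_\nu|\le|d(U_\nu)|(b+8|\xi_\nu|)$. By $e^x\le1+x+x^2e^{|x|}$, independence and sub-Gaussianity, a small constant $\lambda>0$ gives
$$
\mathbb Ee^{\lambda u_\nu}\le\exp\big(\lambda\mathbb Eu_\nu+\tfrac\lambda2\mathbb E\,d(U_\nu)^2\big).
$$
Multiplying over $\nu$ and summing over the signs gives $\mathbb Ee^{\lambda Z(d)}\le4$. By Jensen's inequality, the maximum of $Z(d)_+$ over the finite approximating subset has expectation at most $\lambda^{-1}\log(1+4e^H)$.

Replacing $d$ by its approximation changes $Z(d)$ by at most a constant times
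$$
\sum_\nu\big[\omega(U_\nu)(1+|\xi_\nu|)+\mathbb E\omega(U_\nu)\big],
$$
which has expectation $O(1)$. Hence $\sup_dZ(d)\le\zeta$ for some $\zeta\ge0$ with $\mathbb E\zeta\lesssim H$. This proves (i), and also gives
$$
2\Big|\sum_\nu\xi_\nu d(U_\nu)\Big|\le\tfrac14S(d)+\tfrac12\zeta .
$$
Moreover, $2|\sum_\nu e_\nu d(U_\nu)|\le\frac14S(d)+4\sum_\nu e_\nu^2$. The hypothesis of (ii) expands to
$$
S(d)\le S(d')+2\sum_\nu(\xi_\nu+e_\nu)(d-d')(U_\nu).
$$
Applying the last two bounds to both $d$ and $d'$ proves (ii). ∎

**Lemma 3 (Selection of controls).** *Under Assumptions 2 and 4, there is a constant $q$ with the following property for large $n$. For any $a_1,\dots,a_{N_1}\ge0$, there are controls $j_1,\dots,j_q$, vectors $A_1,\dots,A_q\in\mathbb R^K$, and a smooth $\Psi:\mathbb R^K\to\mathbb R^K$ such that*
$$
\Psi\Big(\sum_pA_p\psi_{j_p}(x)\Big)=x\quad(x\in Q),\qquad
\sum_p\|A_p\|\lesssim1,\qquad
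\sum_p\|A_p\|a_{j_p}\lesssim\frac1n\sum_ja_j .
$$
*The constants do not depend on the $a_j$.*

*Proof.* Fix $\eta>0$. By Arzelà–Ascoli, the controls can be partitioned into groups $J_1,\dots,J_q$ such that the loadings $\psi_j$ within a group differ by at most $\eta$ on $Q$. The number $q$ depends on $\eta$ but not on $N$.

Let $j_p$ minimize $a_j$ over $J_p$, and put $A_p=\sum_{j\in J_p}M_j$, with $A_p=0$ for an empty group. Then
$$
\sum_p\|A_p\|\le\sum_j\|M_j\|\lesssim1,\qquad
\sum_p\|A_p\|a_{j_p}\le\sum_j\|M_j\|a_j\lesssim\frac1n\sum_ja_j .
$$

The map $\Phi=\sum_pA_p\psi_{j_p}$ is smooth, with a bound independent of $\eta$, and is within $O(\eta)$ of $M^\star\psi$ on $Q$. Thus $R=\rho^\star\circ\Phi-\mathrm{id}$ is smooth on $Q$ and has supremum norm $O(\eta+n^{-1/2})$ there.

Extend $R$ to $\mathbb R^K$ by (F2). For a small fixed $\eta$ and large $n$, the interpolation bound in (F2) gives $\|DR\|_\infty\le1/2$. Therefore $\Psi=(\mathrm{id}+R)^{-1}\circ\rho^\star$ is smooth, and $\Psi(\Phi(x))=x$ on $Q$. ∎
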